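# From Tuning to Switching: When Back-Propagation Trains a Wide Channel-Out Network

Claude

*Autonomous unpublished manuscript*

## Abstract

*A channel-out network jumps whenever one of its groups switches pathway, and back-propagation ignores the jump. We ask when a very wide network nevertheless fits its training set. For one hidden layer, the answer depends on the distribution of the variances used to initialize the channels. Training succeeds for every group size, every rank-based channel selection function and every training set if and only if this distribution has a non-increasing density. A variance drawn uniformly from (0,2] passes the test, and the usual fixed variance does not. With fixed variance even the arg max network fails: for every sufficiently large group size there is a training set on which its loss grows exponentially, however small the learning rate.*

## 1. Introduction

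Wang and JaJa [11] proposed channel-out networks as a refinement of maxout [4]. Candidate nodes are arranged in groups, a selection function opens some channels of each group, and every channel has its own output links. The arg max case is also known as local winner-take-all [8]. The authors of [11] separate two kinds of learning: *activation tuning*, which keeps the pathway, and *pathway switching*, which changes it. They argue informally that channel-out switches in a more useful way than maxout. They also offer five selection functions as good choices: arg max, arg min, arg median, the $l$ largest candidates, and the absolute-max.

Back-propagation accounts only for tuning. This suggests a question: *under what conditions do the switches leave training convergent, whichever selection function is used?*

For continuous activations, sufficient width guarantees convergence, because training follows a positive definite tangent kernel [1, 5]. Less is known for activations with jumps. Xiao et al. [12] explain the trainability of top-$l$ layers through disjoint activation patterns, and note that the effect of the jumps in the grouped version is unclear. Eilers et al. [2] derive a generalized kernel for surrogate gradients. Their theorem on training assumes Lipschitz activations and positivity of the kernel. The recent preprint [10] obtains wide limits that retain the jumps of low-bit networks, and exhibits data on which training fails.

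In this paper we derive the wide limit for competing channels, and then decide when its kernel is positive. We obtain a necessary and sufficient condition on the initialization. To our knowledge, this gives the first convergence guarantee for wide channel-out networks that covers all group sizes and all five selection functions. We also show that the standard initialization fails for arg max itself.

## 2. Maxout vs Channel-Out: Continuous Switches vs Jumps

Fix a group size $k\ge2$ and a nonempty proper subset $L\subset\{1,\dots,k\}$. A **rank rule** sorts the candidates $a=(a_1,\dots,a_k)$ in decreasing order, either by value or by absolute value, with ties broken by index. It opens the channels whose positions lie in $L$. We write $\chi_i(a)=1$ if channel $i$ is open and $\chi_i(a)=0$ otherwise. All five selection functions above are rank rules.

A network with $m$ groups computes

$$F(x)=\frac1{\sqrt m}\sum_{g=1}^m\sum_{i=1}^k\gamma_{gi}\,\chi_i(W_gx)\,w_{gi}\cdot x ,$$

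where $W_g$ has rows $w_{g1},\dots,w_{gk}$. A bias is represented by a constant input coordinate.

**Initialization.** The output weights $\gamma_{gi}$ are uniform random signs. Each channel draws a variance $v_{gi}$ from a law $\nu$, and then draws $w_{gi}\sim N(0,v_{gi}I)$. All draws are independent. We assume throughout that $\nu$ is supported in some $(0,V]$ and that $\int v^{-3/4}d\nu<\infty$. This includes the fixed variance $v=1$ and every bounded density with bounded support.

**Training.** A training set consists of unit vectors $x_1,\dots,x_N\in\mathbb R^d$, with $x_p\ne\pm x_q$ for $p\ne q$, and real labels $y_p$. Let $r_t(p)=F_t(x_p)-y_p$ be the residual after $t$ steps. Back-propagation on the squared loss performs the simultaneous updates

$$\begin{aligned}
w_{gi}&\leftarrow w_{gi}-\frac{\eta}{\sqrt m}\,\gamma_{gi}\sum_q r_t(q)\,\chi_i(W_gx_q)\,x_q,\\
\gamma_{gi}&\leftarrow\gamma_{gi}-\frac{\eta\beta}{\sqrt m}\sum_q r_t(q)\,\chi_i(W_gx_q)\,w_{gi}\cdot x_q .
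\end{aligned}\tag{1}$$

The ratio $\beta\ge0$ of the two learning rates is arbitrary and fixed.

The following count shows why switching matters. Each weight moves by about $m^{-1/2}$, so about $m^{1/2}$ groups switch at a given input. A maxout switch alters the output by about $m^{-1}$, and the total effect vanishes. A channel-out switch alters it by about $m^{-1/2}$. The signs of these jumps are correlated, because the same output weights determine both the update and the jump. Their total effect is therefore of order one.

## 3. Wide Channel-Out Networks

### 3.1. Pathway switching survives in the limit

A **wall** is a hyperplane $z(a)=a_i-sa_j=0$ with $i<j$. Here $s=1$ when sorting by value, and $s=\pm1$ when sorting by absolute value. Crossing a single wall exchanges the positions of $i$ and $j$. Let $\sigma\in\{-1,0,1\}$ be the jump of $\chi_i$ as $a_i$ increases through $sa_j$, with the other coordinates held fixed.

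Take one freshly initialized group and unit vectors $x,x'$ with $\rho=x\cdot x'>-1$. Put $a=Wx$, $a'=Wx'$, $\chi_i=\chi_i(a)$ and $\chi_i'=\chi_i(a')$. Define

$$K(\rho)=\sum_iE[\chi_i\chi_i'a_ia_i'],\qquad S(\rho)=\sum_iE[\chi_i\chi_i'],$$

$$B(\rho)=\sum_{\text{walls}}E\big[\sigma a_i(\chi_i'+\chi_j')\,\delta(z(a))\big].$$

The notation $E[Y\delta(z)]$ means the following. Given the variances, multiply the density of $z$ at $0$ by the conditional mean of $Y$ at $z=0$. Then average over the variances. Set

$$\Theta(\rho)=\beta K(\rho)+\rho\,\big(S(\rho)+B(\rho)\big).\tag{2}$$

We also write $\Theta$ for the symmetric matrix $[\Theta(x_p\cdot x_q)]$.

***Theorem 1:*** *Fix a rank rule, a training set and $T,\varepsilon>0$. With probability tending to $1$ as $m\to\infty$,*

$$\|r_t-(I-\eta\Theta)^tr_0\|\le\varepsilon$$

*simultaneously for all $\eta\in(0,1]$ and all integers $0\le t\le T/\eta$.*

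All proofs are given in the Appendix.

The part $\beta K+\rho S$ describes tuning. It is the kernel one would get by freezing the pathways, as in [3], and it is always positive definite. The part $\rho B$ describes switching. Any instability of the limit must come from this part.

### 3.2. Two outcomes of training

We say that a network design **always trains** if, for every training set, there are $\lambda,\eta_0>0$ with the following property. For all $T,\varepsilon>0$, with probability tending to $1$ as $m\to\infty$,

$$\|r_t\|\le e^{-\lambda\eta t}\|r_0\|+\varepsilon\qquad\text{for all }\eta\le\eta_0,\ t\le T/\eta .$$

We say that it **blows up** if there are a set of training inputs and $\lambda>0$ with the following property. For any labels and any $\varepsilon>0$, there is $c>0$ such that, for every $T$ and all sufficiently large $m$, with probability at least $1-\varepsilon$,

$$\|r_t\|\ge c\,e^{\lambda\eta t}\qquad\text{for all }\eta\le1,\ t\le T/\eta .$$

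Thus blow-up is not an effect of taking steps that are too large.

## 4. Initialization as a Way of Controlling Pathway Switching

### 4.1. Random variances: an exact criterion

***Theorem 2:*** *Fix $\beta\ge0$ and the variance law $\nu$.*

*(a) If $\nu$ has a non-increasing density on $(0,\infty)$, then for every $k\ge2$ and every rank rule the network always trains.*

*(b) Otherwise, for every sufficiently large $k$ there is a rank rule for which the network blows up.*

The criterion comes from one identity. Let $S_1(u)$ be the probability that channel 1 is open on both inputs, given that its variance is $u$. For $|\rho|<1$ we show that

$$S+B=k\int\frac{d}{du}\big(uS_1(u)\big)\,\nu(du).\tag{3}$$

Each $S_1(u)$ is a positive semidefinite kernel. Integrating by parts turns (3) into a mixture of these kernels with weights $-u\,d\nu'(u)$, where $\nu'$ is the density. The weights are nonnegative exactly when the density is non-increasing.

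For example, if $\nu$ is uniform on $(0,2]$, then $S+B=kS_1(2)$. Tuning and switching together act like a frozen pathway. Randomness alone is not enough, since the uniform law on $[1/2,3/2]$ falls under (b).

### 4.2. Fixed variance: the arg max network fails

The rule built for Theorem 2(b) may open several separate ranges of ranks. Under the standard initialization, the familiar rules already fail.

***Theorem 3:*** *Let all variances equal $1$, and fix $\beta\ge0$ and $l\ge1$. There is $k_0$ such that, for every $k\ge k_0$, the network that opens the $l$ largest candidates blows up. This holds whether candidates are sorted by value or by absolute value, and it also holds for arg min. For $k=2$, the arg max network always trains.*

The bad inputs are the vertices of a Boolean cube, with one constant coordinate added. The residual grows along a parity of about $0.65\ln k$ bits. The network moves its prediction of this parity steadily away from the correct value.

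## 5. Overview of Results

| Initial variance | Selection function | Outcome |
|---|---|---|
| Non-increasing density | Every rank rule, every $k$ | Always trains |
| Any other law | Some rank rule, every large $k$ | Blows up |
| Fixed | arg max, $k=2$ | Always trains |
| Fixed | arg max, arg min, absolute-max, $l$ largest; every large $k$ | Blows up |

Table 1: Back-propagation in wide channel-out networks

These results concern one hidden layer, the squared loss and random-sign output weights, with the width taken large after the training horizon is fixed. The threshold $k_0$ is not explicit. In particular, we do not decide whether fixed variance is safe for the group sizes 4 and 5 used in [11], or for arg median. We report no experiments.

## 6. Conclusions

Pathway switching contributes to learning at leading order in a wide channel-out network. With the standard initialization and large groups, it can reverse the direction of learning. A non-increasing variance density removes this failure for all rank rules at once, without changing the architecture or the update, and no other variance law does so. Whether the criterion extends to deep networks remains open.

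## 7. Acknowledgements

Several ideas are borrowed. Counting units near a boundary, and proving strict positivity by crossing one boundary, come from Du et al. [1]. The fact that jumps contribute to the wide limit appears in [2] and [10], and we do not claim it as new. Testing a kernel through its Taylor coefficients goes back to Schoenberg [7]. The representation of a monotone density as a mixture of uniform densities is due to Khinchin [6].

# Appendix

## A. Proof of the wide limit (Theorem 1)

Put $h=m^{-1/2}$, $M=\ln m$, $\rho_{pq}=x_p\cdot x_q$ and

$$R(t)=\eta\sum_{t'<t}r_{t'},\qquad \Lambda(t)=\eta\sum_{t'<t}\|r_{t'}\|_1 .$$

Fix $\Lambda\ge1$. We first show that there are random variables $\theta_m$, depending only on the initialization and tending to $0$ in probability, such that

$$\|r_t-r_0+\Theta R(t)\|_1\le\theta_m\quad\text{whenever }\Lambda(t)\le\Lambda .\tag{4}$$

All estimates below are uniform over such $\eta$ and $t$. We drop the group index and write $a_i^p=w_i\cdot x_p$, $\chi_i^p=\chi_i(a^p)$ and $R=R(t)$. Parameters and activations without a time argument are initial values.

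**1) Displacements.** With probability tending to $1$, all initial $|a_i^p|$ are at most $M$. For large $m$, induction in (1) then gives $|\gamma_i(t)|\le2$, $|a_i^p(t)|\le2M$ and

$$|a_i^p(t)-a_i^p|\le2\Lambda h,\qquad|\gamma_i(t)-\gamma_i|\le2\beta\Lambda hM .$$

**2) Groups near a wall.** Call a pair consisting of an input $x_p$ and a wall *near* for a group if $|z(a^p)|\le5\Lambda h$. If the pair is not near, $z(a^p(t))$ keeps its sign.

The functionals $W\mapsto z(Wx_p)$ are pairwise non-proportional, because $x_p\ne\pm x_q$. Given the variances, $W$ is Gaussian with covariance at least $v_*I$, where $v_*=\min_iv_i$. A specified pair is therefore near with conditional probability at most $Chv_*^{-1/2}$. Two specified pairs are both near with conditional probability at most

$$\min(1,Ch^2/v_*)\le C'h^{3/2}v_*^{-3/4}.$$

Since $Ev_*^{-3/4}<\infty$, Markov's inequality shows that, with probability tending to $1$, at most $M/h$ groups have a near pair and at most $Mh^{-1/2}$ have two or more. Call the latter *crowded*. Each group contributes $O(hM)$ to the output, so the crowded groups contribute $o(1)$.

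**3) Tuning.** Apart from the factor $h$, the change in a group's output at $x_p$ is

$$\sum_i\chi_i^p\big[\gamma_i(t)a_i^p(t)-\gamma_ia_i^p\big]+\sum_i\big[\chi_i^p(t)-\chi_i^p\big]\gamma_i(t)a_i^p(t).\tag{5}$$

For a group with no near pair, summing (1) and using $\gamma_i^2=1$ shows that the first sum equals

$$-h\sum_qR_q\sum_i\chi_i^p\chi_i^q\big(\rho_{pq}+\beta a_i^pa_i^q\big)+O(h^2M).$$

For the other groups, both the first sum and this expression are $O(hM^2)$. Multiply by $h$ and sum over the groups. The total error is $O(hM^3)$, so the law of large numbers gives the contribution

$$-\sum_qR_q\big(\rho_{pq}S(\rho_{pq})+\beta K(\rho_{pq})\big)+o(1).$$

**4) Switching in one group.** Outside the crowded groups, the second sum in (5) vanishes unless the group's only near pair consists of $x_p$ and some wall $(i,j,s)$. In that case the only comparison that can change is the one between $i$ and $j$ at $x_p$. Hence

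$$\pi_q=\chi_i^q(t)+\chi_j^q(t)$$

is independent of $t$ for every $q$. If $\sigma=0$, nothing switches, so suppose $\sigma\ne0$. Then $\pi_p=1$. Writing $z(t)=z(a^p(t))$, we have

$$\chi_i^p(t)-\chi_i^p=\sigma\big(\mathbf 1\{z(t)>0\}-\mathbf 1\{z>0\}\big)\qquad\text{if }z(t)\neq0 .$$

Since $a_j^p=sa_i^p+O(h)$, the second sum in (5) equals

$$\big(\chi_i^p(t)-\chi_i^p\big)\big[(\gamma_i-s\gamma_j)a_i^p+O(hM^2)\big].$$

The error terms contribute $O(hM^3)$ in total. So only groups with $\gamma_i=-s\gamma_j$ matter. For these, (1) gives

$$z(t)=z-hu+O(h^2M),\qquad u=\gamma_i\sum_qR_q\rho_{pq}\pi_q,\qquad|u|\le2\Lambda .\tag{6}$$

This is where random-sign output weights are needed. To leading order, $z$ moves at the same speed on both sides of the wall.

**5) Summing the switches.** Fix $p$, a wall, a sign $c$, and $\pi\in\{0,1,2\}^N$ with $\pi_p=1$. For each group define

$$\zeta=2c\,\sigma a_i^p\;\mathbf 1\{\gamma_i=c=-s\gamma_j\}\;\mathbf 1\{\chi_i^q+\chi_j^q=\pi_q\text{ for all }q\ne p\}.$$

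Let $Y$ be either the positive part $\zeta^+$ or the negative part $\zeta^-$, and put

$$Z_Y(u)=h\sum_gY_g\big(\mathbf 1\{z_g>0\}-\mathbf 1\{z_g>hu\}\big).$$

Given the variances, write $W=W^\circ+zU$, where $W^\circ$ is independent of $z$ and $U$ is deterministic with $\|U\|\le1$. Almost surely no other wall functional vanishes at $W^\circ$, so $Y$ is continuous in $z$ at $0$. Moreover $|Y|\le2(\|W^\circ\|+1)$ for $|z|\le1$, and the density of $z$ is at most $v_*^{-1/2}$. Dominated convergence gives

$$EZ_Y(u)\to u\,E[Y\delta(z)],\qquad\operatorname{Var}Z_Y(u)=O(h).$$

Each $Z_Y$ is non-decreasing in $u$, and the limit is continuous. The convergence in probability is therefore uniform on bounded intervals. In particular, it applies to the random $u$ in (6).

By step 4, the switching contribution at $x_p$ is

$$-\sum_{\text{walls},\,c,\,\pi}\big(Z_{\zeta^+}(u)-Z_{\zeta^-}(u)\big)+o(1),\qquad u=c\sum_qR_q\rho_{pq}\pi_q .$$

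Besides the errors already bounded, the only discrepancies come from crowded groups and from groups with $|z-hu|=O(h^2M)$. The first are handled by step 2. The second are bounded by increments of $Z_{\zeta^\pm}$ over intervals of length $O(hM)$, which are $o(1)$ by uniform convergence.

The event $\gamma_i=c=-s\gamma_j$ has probability $1/4$. Summing the limits over $c$ and $\pi$ gives $-\sum_qR_q\rho_{pq}B(\rho_{pq})$. Together with step 3, this proves (4).

**6) Closing the estimate.** The vectors $r_0$ are tight, since $EF_0(x)^2=K(1)$. Work on the event $\|r_0\|_1\le b$. Let $H$ be the $\ell_1$ operator norm of $\Theta$, and take $\Lambda=1+T(b+1)e^{HT}$. Put $e_t=r_t-(I-\eta\Theta)^tr_0$, and suppose $\theta_m\le1$.

Let $t\le T/\eta$, and assume $\|e_{t'}\|_1\le\theta_m(1+\eta H)^{t'}$ for all $t'<t$. Then $\Lambda(t)\le\Lambda$, and (4) gives

$$\|e_t\|_1\le\theta_m+\eta H\sum_{t'<t}\|e_{t'}\|_1\le\theta_m(1+\eta H)^t .$$

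By induction $\|e_t\|_1\le\theta_me^{HT}$. Let $m\to\infty$ and then $b\to\infty$. Q.E.D.

## B. Three lemmas on the kernel

Write $\xi_i=a_i/\sqrt{v_i}$ and $\xi_i'=a_i'/\sqrt{v_i}$. These are standard Gaussians with correlation $\rho$.

***Lemma 1:*** *The function $S+B$ is continuous at $\rho=1$. For $|\rho|<1$, identity (3) holds and*

$$S+B=kE\Big[\chi_1\chi_1'\frac{\xi_1(\xi_1-\rho\xi_1')}{1-\rho^2}\Big].\tag{7}$$

*Moreover, $\Theta$ is bounded on $(-1,1]$.*

**Proof**

1) Couple $a'=\rho a+\sqrt{1-\rho^2}\,a''$, where $a''$ is an independent copy of $a$ given the variances. Each $\chi_i$ is continuous off the walls. The sum $\chi_i+\chi_j$ is also continuous at points lying only on the wall $(i,j,s)$. Dominated convergence gives continuity at $\rho=1$.

2) Let $|\rho|<1$. Given the variances, $a'$, and the other coordinates of $a$, the law of $a_i$ is $N(\rho a_i',v_i(1-\rho^2))$. Apply Gaussian integration by parts to $a_i\mapsto a_i\chi_i(a)$. Its derivative is $\chi_i$ plus point masses at its jumps.

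At a wall $(i,j,s)$, the jump of $a_i\chi_i$ in the variable $a_i$ is $\sigma a_i$. The jump of $a_j\chi_j$ in the variable $a_j$ is $s\sigma a_j=\sigma a_i$. Multiply by $\chi_i'$, take expectations and sum over channels. By symmetry between the channels, this gives (7).

3) Symmetrizing (7) in $a$ and $a'$ gives

$$S+B=\frac k2E[\chi_1\chi_1'Q],\qquad Q=\frac{\xi_1^2-2\rho\xi_1\xi_1'+\xi_1'^2}{1-\rho^2}.$$

Since $Q\ge0$ and $EQ=2$, we get $0\le S+B\le k$. Also $|K|\le kV$, so $\Theta$ is bounded.

Given $v_1=u$, the density of $(a_1,a_1')$ is $p_u=e^{-Q/2}/(2\pi u\sqrt{1-\rho^2})$. At fixed $(a_1,a_1')$ it satisfies $\partial_u(up_u)=\frac12Qp_u$. This proves (3), and shows that $0\le(uS_1(u))'\le1$. Q.E.D.

Let $H_n$ be the orthonormal Hermite polynomials for the standard Gaussian, and let $H_\alpha=\prod_iH_{\alpha_i}$. For a square-integrable function $\varphi$ of $(v,\xi)$, put

$$\hat\varphi(\alpha)=E[\varphi H_\alpha(\xi)\mid v],\qquad\check\varphi(\alpha)=\sqrt{\alpha_1+1}\,\hat\varphi(\alpha+e_1)+\sqrt{\alpha_1}\,\hat\varphi(\alpha-e_1).$$

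By the Hermite recurrence, $\check\varphi(\alpha)$ is the coefficient of $\xi_1\varphi$. Define the quadratic form

$$\mathcal C_n(\varphi)=E\sum_{|\alpha|=n}\check\varphi(\alpha)\Big(\beta v_1\check\varphi(\alpha)+\sqrt{\alpha_1}\,\hat\varphi(\alpha-e_1)\Big).\tag{8}$$

By Bessel's inequality, its norm on $L^2$ is at most $C(n+1)$, with $C$ independent of $k$.

***Lemma 2:*** *For $|\rho|<1$, we have $\Theta(\rho)=\sum_nc_n\rho^n$ with $c_n=k\,\mathcal C_n(\chi_1)$.*

**Proof**

Condition on the variances. Mehler's formula states that $E[H_\alpha(\xi)\varphi(\xi')]=\rho^{|\alpha|}\hat\varphi(\alpha)$. It gives

$$K=kE\Big[v_1\sum_\alpha\rho^{|\alpha|}\check\chi_1(\alpha)^2\Big].$$

Combined with Gaussian integration by parts, it also gives

$$E\Big[H_\alpha(\xi)\chi_1'\frac{\xi_1-\rho\xi_1'}{1-\rho^2}\,\Big|\,v\Big]=\sqrt{\alpha_1}\,\rho^{|\alpha|-1}\hat\chi_1(\alpha-e_1).$$

Expand $\xi_1\chi_1$ in $L^2$ in (7), and substitute in (2). Q.E.D.

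***Lemma 3:*** *If $c_n<0$ for some $n$, the network blows up.*

**Proof**

1) Take the $N=2^{d-1}$ inputs $(1,b)/\sqrt d$ with $b\in\{\pm1\}^{d-1}$. No two are equal or opposite. The kernel matrix is a convolution on the cube. Hence $e(b)=b_1\cdots b_n/\sqrt N$ is a unit eigenvector, with eigenvalue

$$\mu=N\,E_b\Big[b_1\cdots b_n\,\Theta\Big(\frac{1+\sum_ib_i}{d}\Big)\Big].$$

2) Let $d\ge4n$, and condition on $\Sigma=1+\sum_{i>n}b_i$. If $|\Sigma|\le d/4$, averaging over $b_1,\dots,b_n$ is an $n$-fold central difference. It equals

$$d^{-n}E\,\Theta^{(n)}\big((\Sigma+U_1+\dots+U_n)/d\big),$$

with independent $U_i$ uniform on $[-1,1]$. The event $|\Sigma|>d/4$ has exponentially small probability, and $\Theta$ is bounded. Therefore $d^n\mu/N\to n!\,c_n$ as $d\to\infty$.

By (8), $c_n<0$ forces the $n$th Taylor coefficient of $K$ to be positive. The same calculation applies to $K$. We can thus fix $d$ with $\mu<0$ and $e^\top Ke>0$.

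3) By the central limit theorem, $e\cdot r_0$ converges in law to a Gaussian of variance $e^\top Ke$. Choose $c>0$ such that $|e\cdot r_0|\ge2c$ with probability at least $1-\varepsilon/2$ for large $m$. Apply Theorem 1 with tolerance $c$. For $\eta\le1$ it gives

$$\|r_t\|\ge2c(1+\eta|\mu|)^t-c\ge c\,(1+|\mu|)^{\eta t}.$$

Q.E.D.

## C. Proof of the criterion (Theorem 2)

**Proof of (a)**

1) Write the density of $\nu$ as $\mu([v,\infty))$ almost everywhere, with $\mu$ a positive measure on $(0,V]$. Then $\nu^*(du)=u\,\mu(du)$ is a probability measure. By (3) and Fubini's theorem,

$$S+B=k\int uS_1(u)\,\mu(du)=kE^*[\chi_1\chi_1'].$$

Under $E^*$, the variance of channel 1 has law $\nu^*$, and the other variances have law $\nu$. By continuity, the identity also holds at $\rho=1$.

2) The matrix $K$ is a covariance matrix. Hence, for $c\in\mathbb R^N$,

$$c^\top\Theta c\ge k\,E^*\Big\|\sum_pc_p\,\chi_1(Wx_p)\,x_p\Big\|^2 .\tag{9}$$

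Suppose the right side vanishes. Since $W$ has a positive density, the sum inside the norm is zero for almost every $W$.

Fix $p$. There are two consecutive positions of which exactly one lies in $L$. Choose $W$ such that all candidates at $x_p$ are positive and channels 1 and 2 tie in these two positions. This describes a nonempty relatively open subset of a hyperplane, so we can also arrange that no other wall functional vanishes at any input. Crossing the hyperplane at $W$ changes the sum by $\pm c_px_p$. Thus $c_p=0$.

3) The matrix $\Theta$ is therefore positive definite. Apply Theorem 1, with $\lambda$ its smallest eigenvalue and $\eta_0=\min(1,1/\|\Theta\|)$. Q.E.D.

**Proof of (b)**

1) There is $f_0\in C_c^\infty(0,\infty)$ with $\int(vf_0^2)'\,d\nu<0$. Suppose otherwise, and let $\varphi\ge0$ be in $C_c^\infty(0,\infty)$. Take $f=\zeta\sqrt{\varphi/v+\varepsilon}$, with $\zeta$ a smooth cutoff equal to $1$ on the support of $\varphi$. Letting $\varepsilon\to0$ gives $\int\varphi'\,d\nu\ge0$. The distributional derivative of $\nu$ is then nonpositive, so $\nu$ has a non-increasing density. This is a contradiction.

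Define

$$J_n(f)=\int\Big[\frac{\beta v}{n+1}(f+2vf')^2+f\,(f+2vf')\Big]d\nu .$$

Since $f(f+2vf')=(vf^2)'$, we can fix $n\ge1$ so large that $J_n(f_0)<0$.

2) Let $\psi$ be smooth and bounded, with bounded derivative, and put $f(v)=E[\psi(\sqrt v\,\xi_1)H_n(\xi_1)]$. Integration by parts gives

$$\sqrt{n+1}\,E[\xi_1\psi(\sqrt v\,\xi_1)H_{n+1}(\xi_1)]=f+2vf'.$$

Hence $\mathcal C_{n+1}(\psi(a_1))=J_n(f)$.

For $\psi(a)=\cos(\sqrt{2j}\,a-n\pi/2)$ with $j\ge1$, we have

$$f(v)=(2j)^{n/2}v^{n/2}e^{-jv}/\sqrt{n!}.$$

Linear combinations therefore realize $f=v^{n/2}e^{-v}P(e^{-v})$ for every polynomial $P$. By the Weierstrass theorem, such $P(e^{-v})$ approximate $v^{-n/2}e^vf_0(v)$ in $C^1[0,V]$. Then $f\to f_0$ and $vf'\to vf_0'$ uniformly on $(0,V]$. We obtain a bounded $\psi$ with $\mathcal C_{n+1}(\psi(a_1))<0$.

3) This quadratic form involves only the Hermite degrees $n$ and $n+2$. We may therefore rescale $\psi$ and add a constant so that $0\le\psi\le1$.

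Divide $[-j,j]$ into intervals of length $1/j$. From each, keep a subinterval whose length is the integral of $\psi$ over that interval. The indicators of the resulting sets converge weak-star to $\psi$ in $L^\infty(\mathbb R)$ as $j\to\infty$. For each $v>0$, their two relevant Hermite coefficients converge to those of $\psi$, and they are bounded by $1$. By dominated convergence, some finite union $A$ of bounded intervals satisfies $\mathcal C_{n+1}(\mathbf 1_A(a_1))<0$.

4) The function $G(a)=P(a_2>a)$ is continuous and strictly decreasing. Sort by value and take $L=\{r:r/k\in G(A)\}$. This set is nonempty and proper for large $k$.

By the law of large numbers, the position of channel 1 divided by $k$ tends in probability to $G(a_1)$. Hence $\chi_1-\mathbf 1_A(a_1)\to0$ in $L^2$. The norm of $\mathcal C_{n+1}$ is bounded independently of $k$, so

$$c_{n+1}/k\to\mathcal C_{n+1}(\mathbf 1_A(a_1))<0 .$$

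Lemma 3 completes the proof. Q.E.D.

## D. Proof of the fixed-variance theorem (Theorem 3)

For arg max with $k=2$ there is one wall, with $\sigma=1$ and $\chi_1'+\chi_2'=1$. So $B=E[a_1\delta(a_1-a_2)]=0$. The argument for (9) applies with $E$ in place of $E^*$, and the network always trains.

Replacing $a$ by $-a$ shows that arg min has the same kernel as arg max. It remains to find a negative coefficient $c_n$ for $L=\{1,\dots,l\}$ and every large $k$.

Put $\iota=1$ and $[a]=a$ when sorting by value. Put $\iota=2$ and $[a]=|a|$ when sorting by absolute value. Let $\phi$ and $\bar\Phi$ be the standard Gaussian density and upper tail. Define $\tau$ by $\iota k\bar\Phi(\tau)=1$, so that

$$\tau^2\sim2\ln k,\qquad ke^{-\tau^2/2}\asymp\tau .$$

**1) The chance of opening.** The function $p(a)=P(\chi_1=1\mid a_1=a)$ is non-decreasing in $[a]$. For $a>0$ it equals $P(\mathrm{Bin}(k-1,\iota\bar\Phi(a))<l)$. For fixed $y$, it follows that

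$$p(\tau+y/\tau)\to P(\mathrm{Poisson}(e^{-y})<l).$$

Let $\tau\ge2$ and $-\tau\le y\le0$. The inequality $\phi(a)/\bar\Phi(a)\ge a$ gives $\iota k\bar\Phi(\tau+y/\tau)\ge e^{|y|/2}$. Using $P(X<l)\le2^lE2^{-X}$, we obtain

$$p(\tau+y/\tau)\le2^l\exp(-e^{|y|/2}/4).\tag{10}$$

In particular, $p(\tau-1)$ decays faster than every power of $k$.

**2) Coefficients involving only channel 1.** Put $u_n=\hat\chi_1(ne_1)=\int pH_n\phi$. We use the Plancherel–Rotach formula [9, Theorem 8.22.9]. In our normalization, for $a=2\sqrt{n+1/2}\cos\theta$ and uniformly for $\theta$ in compact subsets of $(0,\pi)$,

$$e^{-a^2/4}H_n(a)=\Big(\frac2{\pi n}\Big)^{1/4}\frac{\sin\Psi+O(1/n)}{\sqrt{\sin\theta}},\qquad\Psi=\frac{2n+1}4(\sin2\theta-2\theta)+\frac{3\pi}4 .$$

Differentiation gives $\partial_n\Psi=-\theta$ and $\partial_a\Psi=\sqrt{n+1/2}\,\sin\theta$.

Set $\omega=1/2$ and $\kappa=1/(4\cos^2\omega)$, which is less than $1/3$. Let $n_0$ be the largest even integer at most $\kappa\tau^2$. Take $n=n_0+j$ and $a=\tau+y/\tau$, with $j$ even and $j,y$ fixed. Then $\theta\to\omega$, and

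$$\Psi=\Psi_k-j\omega+\tfrac12y\tan\omega+o(1),$$

where $\Psi_k$ is the phase at $(n_0,\tau)$.

The region $[a]<\tau-1$ contributes at most $p(\tau-1)$ to $|u_n|$. By Cauchy–Schwarz, the region $[a]>\tau+1$ contributes at most $\sqrt2e^{-(\tau+1)^2/4}$. Both are $o(\tau^{-3/2}e^{-\tau^2/4})$.

Since $n$ is even, the remaining contribution is $\iota$ times the integral over $|a-\tau|\le1$. Substitute $a=\tau+y/\tau$, so that

$$e^{-a^2/4}=e^{-\tau^2/4}e^{-y/2-y^2/(4\tau^2)}.$$

Dominated convergence applies, using (10) for $y\le0$ and the factor $e^{-y/2}$ for $y\ge0$. Up to a positive factor and the phase $e^{i(\Psi_k-j\omega)}$, the integral becomes the imaginary part of

$$\int_{\mathbb R}P(\mathrm{Poisson}(e^{-y})<l)\,e^{-\zeta y}\,dy=\frac{\Gamma(l+\zeta)}{\zeta\,\Gamma(l)},\qquad\zeta=\tfrac12-\tfrac i2\tan\omega .$$

This number is nonzero. Thus there are $A_k>0$ and real $\vartheta_k$ such that, for each fixed even $j$,

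$$u_{n_0+j}=A_k\big[\sin(\vartheta_k-j\omega)+o(1)\big],\qquad A_k\asymp\tau^{-3/2}e^{-\tau^2/4}.\tag{11}$$

In particular, $kn_0A_k^2\asymp1$.

**3) A negative term.** Take $n=n_0+j+1$ with $j$ even, and put $t=\vartheta_k-(j+1)\omega$. By (8), the term $\alpha=ne_1$ of $c_n$ is

$$kb\,(\beta b+\sqrt n\,u_{n-1}),\qquad b=\sqrt{n+1}\,u_{n+1}+\sqrt n\,u_{n-1}.$$

By (11), it equals $knA_k^2[f(t)+o(1)]$, where

$$f(t)=2\cos\omega\,\sin t\,\big(2\beta\cos\omega\,\sin t+\sin(t+\omega)\big).$$

We have $f(0)=0$ and $f'(0)=\sin2\omega>0$. So $f$ is bounded above by a negative constant on some arc.

The multiples of $2\omega=1$ are dense modulo $2\pi$. Hence there is $J$, independent of $k$, such that one of $j=0,2,\dots,2J$ places $t$ in this arc. For that choice, the term is at most $-c$, with $c>0$ independent of $k$.

**4) The other terms are negligible.** Call $\alpha$ *mixed* if $\alpha_i>0$ for some $i\ge2$. By (8), the remaining terms of $c_n$ total at most

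$$C(n+1)\,k\sum_{\alpha\text{ mixed},\ |\alpha|\le n+1}\hat\chi_1(\alpha)^2\tag{12}$$

in absolute value. Let $\varphi=\chi_1\mathbf 1\{[a_1]>\tau-1\}$. Since $\|\chi_1-\varphi\|_2^2\le p(\tau-1)$, it suffices to bound (12) with $\varphi$ in place of $\chi_1$.

For $i\ge2$, put $D_i=\varphi-\varphi|_{a_i=0}$. This function has the same Hermite coefficients as $\varphi$ at indices with $\alpha_i>0$. A candidate of absolute value at most $\tau-1$ cannot outrank channel 1 when $[a_1]>\tau-1$. Therefore

$$|D_i|\le\mathbf 1\{|a_1|>\tau-1\}\,\mathbf 1\{|a_i|>\tau-1\}.$$

Apply Mehler's formula with correlation $1/2$:

$$\sum_\alpha2^{-|\alpha|}\hat D_i(\alpha)^2=E[D_i(a)D_i(a')]\le P\big(|a_1|,|a_1'|>\tau-1\big)^2\le16e^{-4(\tau-1)^2/3}.$$

The last inequality uses the Gaussian tail bound for $\pm a_1\pm a_1'$, each of which has variance at most $3$. Summing over $i$, we bound (12), up to a vanishing term, by

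$$C(n+1)\,k^2\,2^{n+1}e^{-4(\tau-1)^2/3}=k^{\,2\kappa\ln2-2/3+o(1)}.$$

This tends to $0$, because $\kappa<1/3$ and $\ln2<1$.

Hence $c_n\le-c/2$ for all sufficiently large $k$, with $n\sim2\kappa\ln k$. Lemma 3 shows that the network blows up. Q.E.D.
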